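# Keeping the LP's Consolidation Savings at Every Facility in Etail Order Fulfillment

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider an online retailer that fills multi-item orders by rounding the linear program of Jasin and Sinha. The LP credits each facility with a saving from packing items together. We ask what share of this saving can be realized at all facilities simultaneously, without altering any item's shipping probabilities. The answer is two-thirds, for any number of items and facilities. Suppose that the LP uses a facility with probability $y$ and puts $\beta$ items in its average package. Our rounding, which runs in expected polynomial time, uses that facility with probability at most
$$y\cdot\min\{(\beta+2)/3,\ \ln\beta+\ln(2+\ln\beta)+2\}.$$
The first term gives the optimal share of the saving, and the second is optimal to first order. Because the bound holds facility by facility, it yields fulfillment policies for arbitrary nonnegative fixed and per-item shipping costs, with guarantees for i.i.d. orders as demand and inventory grow together. It also bounds the integrality gap of weighted set cover by $5/3$ for sets of size at most three, and by $2$ for sets of size at most four.

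## 1 Introduction

An online retailer pays a fixed charge for each package, so it saves money whenever two items of an order leave the same warehouse. Jasin and Sinha (2014) showed how to collect such savings under inventory constraints. A compact LP specifies how often each item of an order should ship from each facility, and a correlated lottery turns these frequencies into shipments. Such lotteries have been judged by their competitive ratio, which must deteriorate as orders grow. That ratio says little about the savings. A ratio of 2, for instance, permits a lottery that never consolidates anything when the LP plans two items per package.

A small example, taken from Jasin and Sinha's discussion of lower bounds, shows the quantity we have in mind. An order has three items, and each of three warehouses stocks a different two of them. A package costs \$9. The LP sends each item from each of its two warehouses half of the time. It counts 1.5 packages, and so promises to save \$13.50 out of the \$27 that separate shipping would cost. Any actual shipment needs two packages, so only \$9 can be saved. This is two-thirds of the promise.

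Real charges differ from lane to lane. A lottery that saves many packages in total may save them on the cheap lanes and fail on the expensive ones. This leads to our research question: *What share of its promised saving can every facility be guaranteed at the same time?* One might expect the share to fall as orders grow and more facilities compete for the same items. We show that the three-item example is already the worst case.

### 1.1 This paper and our contributions

Our main result, Theorem 1, is a rounding that preserves all shipping probabilities and gives *each* facility two-thirds of its promised saving. The same rounding has a logarithmic ratio at each facility, with the optimal leading constant. It does not need to know the costs. By comparison, the analysis of Jasin and Sinha certifies a share of $2/n$ on an $n$-item order, and the exponential-clock scheme of Ma (2023) can realize a share arbitrarily close to $1/2$.

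The construction rests on one structural fact. After a decomposition that loses nothing, every planned package can be given its own *root* item. A package that does badly in a first lottery may then take its root from other packages, and each item is claimed in this way by at most one package. The difficulty is to set the rates of these transfers so that every package reaches two-thirds, including the ones that give up items.

Theorem 2 applies the rounding to dynamic fulfillment, and Corollary 1 applies it to weighted set cover. Section 2 gives the model. Section 3 describes the first lottery, and Section 4 improves it. Section 5 contains the applications and Section 6 the lower bounds.

### 1.2 Literature Review

Jasin and Sinha (2014) introduced the rounding problem and obtained a ratio of about $n/4$. We use their decomposition into layers and their treatment of stock-outs. Ma (2023) obtained the ratios $1+\ln n$ and $d$, where $d$ bounds the number of facilities available to an item. Our first lottery is the rounding of Kleinberg and Tardos (2002), written with exponential clocks as in Ma's paper. Our logarithmic bound adapts his argument with repeated rings.

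Guarantees that hold edge by edge are familiar from hypergraph matching. When every facility can serve at most two items, our two-thirds bound is the graph case of the conjecture of Füredi, Kahn and Seymour (1993), which is known to hold. Anegg, Angelidakis and Zenklusen (2021) analyze exponential clocks in that setting, and Bansal and Harris (2020) exploit basic solutions. Our problem differs because a package can be partly filled and every marginal must be met exactly.

Counting savings instead of cost is the viewpoint of differential approximation; see Duh and Fürer (1997) for unweighted covering. Phan et al. (2026) study the total number of distinct values in a coupling, without weights on the values.

For weighted set cover with sets of size at most $m$, the classical bound on the integrality gap is the harmonic number $H_m$ (Chvátal 1979). Hassin and Levin (2005) and Gupta, Lee and Li (2023) give approximation ratios below $H_m$, measured against the integer optimum. For unit weights, Fujito and Okumura (2001) bound the gap by $H_m-1/6$, and Berger and Holzman (2026) show that it equals $3/2$ for $m=3$. We know of no earlier bounds as small as $5/3$ and $2$ for arbitrary weights and $m=3,4$.

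## 2 Model Description

### 2.1 Basic Setting

Consider one order with $n$ items. We are given rational numbers $u_{ki}\ge0$ with $\sum_k u_{ki}=1$ for every item $i$. A *rounding* is a random assignment that sends item $i$ to facility $k$ with probability exactly $u_{ki}$. Let $N_k$ be the number of items sent to $k$. Ignoring facilities that are never used, put
$$y_k=\max_i u_{ki},\qquad \beta_k=\frac1{y_k}\sum_i u_{ki}.$$
The LP charges for $y_k$ packages at facility $k$, with $\beta_k$ items each on average.

The *saving* at $k$ is $(N_k-1)^+$. Its expectation equals $\beta_ky_k-P(N_k\ge1)$. This is at most $(\beta_k-1)y_k$, the saving that the LP promises.

### 2.2 Asymptotic Scaling and Performance Measure

In the dynamic problem there are $\theta T$ independent periods. In each period, an order for the item set $q$ arrives from region $j$ with probability $\lambda_j^q$, and at most one order arrives. Facility $k$ starts with $\theta S_{ki}$ units of item $i$ and is not replenished. We take these quantities to be integers. One back-up facility has unlimited stock.

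A package from $k$ to $j$ costs $b_{kj}\ge0$, plus $c_{kij}\ge0$ for each item $i$ in it. The approximate LP of Jasin and Sinha is
$$J_{LP}=\min\ T\sum_{q,j,k}\lambda_j^q\Big[\sum_{i\in q}c_{kij}u^q_{kij}+b_{kj}y^q_{kj}\Big]$$
subject to
$$T\sum_j\sum_{q\ni i}\lambda_j^qu^q_{kij}\le S_{ki},\qquad \sum_ku^q_{kij}=1,\qquad y^q_{kj}\ge u^q_{kij}\ge0 .$$
Let $J^*(\theta)$ be the optimal expected cost. The average shipping frequencies of any policy are feasible for this LP, so $J^*(\theta)\ge\theta J_{LP}$. We keep the instance fixed and let $\theta\to\infty$.

## 3 Layers, Roots, and a First Lottery

**Layers.** Fix a facility $k$. For each distinct positive value $t$ among the $u_{ki}$, form the *layer* $A=\{i:u_{ki}\ge t\}$. Its weight $x_A$ is $t$ minus the next smaller value, or $t$ if there is none. The layers of $k$ have total weight $y_k$, and those containing $i$ have total weight $u_{ki}$. It therefore suffices to assign each item $i$ to each layer $A\ni i$ with probability $x_A$.

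**Roots.** The weights of all layers form a point of the polytope $\{x\ge0:\sum_{A\ni i}x_A=1\ \forall i\}$. In polynomial time we can write this point as a convex combination of vertices and sample one of them. From now on $x$ denotes that vertex, and we discard the layers of weight zero.

The remaining layers have linearly independent incidence vectors. Hence they are distinct as sets, and by Hall's theorem they have distinct representatives. We call the representative of $A$ its *root*, and the other items of $A$ its *followers*. A layer with two items is a *pair*.

We write $s_A\ge x_A$ for the total weight of the layers that contain all of $A$. We write $\rho(J)$ for the total weight of the layers that meet an item set $J$. Thus $\rho(c,v)\le2-s_A$ for distinct $c,v\in A$, with equality if $A$ is a pair.

**The race.** Each layer $A$ rings at the times of an independent Poisson process of rate $x_A$. The layers containing item $i$ ring at total rate 1. Let $\tau_i$ be the time of the first such ring, and write $i\to A$ if it belongs to $A$. Then $P(i\to A)=x_A$. Put $M_J=\mathbf E\max_{i\in J}\tau_i$, and define
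$$a_j(s)=\int_0^\infty e^{-t}\big(1-e^{-(1-s)t}\big)^{j-1}dt .$$
We will use the following facts: $a_1=1$, $a_j\le1/j$, and
$$a_2=\frac{1-s}{2-s}\le\frac12-\frac s4,\qquad a_3=\frac{2(1-s)}{3-2s}\,a_2\le\frac23a_2. \tag{1}$$

**Lemma 1.** *Let $A$ be a layer, let $s=s_A$, and let $J\subseteq A$ have $l\ge1$ items.*

*(a) $P(i\to A\text{ for some }i\in J)=x_AM_J$.*

*(b) $M_J\le\sum_{j\le l}a_j(s)$.*

*(c) If $l\in\{3,4\}$ and the layers containing two given items of $J$ have total weight $w$, the bound in (b) can be lowered by $(w-s)(1-s)^{l-2}I_l$. Here $I_3=5/36$ and $I_4=13/144$.*

*(d) Let $c,v\in A$ be distinct. Then $P(c\to A,v\to A)=x_A/\rho(c,v)$. If a layer $D$ contains $c$ but not $v$, then $P(c\to D,v\to A)=x_Ax_D/\rho(c,v)$.*

Proofs of the lemmas are in the appendix. By Lemma 1, the race uses an $m$-item layer with probability at most $H_mx_A$. Its weakness is in small layers. Take one facility for each pair of items, with all positive $u_{ki}$ equal to $x=1/(n-1)$, and run the race on these layers directly. This is Ma's first scheme. Each facility saves $x/(2-x)$, which approaches half of its promise.

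## 4 Improving the Bound

Define the increasing concave function
$$\varphi(\beta)=\min\Big\{\frac{\beta+2}{3},\ \ln\beta+\ln(2+\ln\beta)+2\Big\},\qquad\beta\ge1 .$$

**Theorem 1.** *For every $u$ there is a rounding, which can be sampled in expected polynomial time, such that $P(N_k\ge1)\le\varphi(\beta_k)\,y_k$ for every facility $k$. In particular,*
$$\mathbf E(N_k-1)^+\ \ge\ \frac23\Big(\sum_iu_{ki}-\max_iu_{ki}\Big)\qquad\text{for every }k.$$

### 4.1 A Simple Example

Consider a four-item layer of very small weight $x$. Its three followers save about $(3-H_3)x=7x/6$ among themselves. The root may spend probability $x$ in the layer. If it always has company there, the saving rises to $13x/6$, against a target of $2x$. The layer can therefore afford to lose each follower with probability $x/18$.

This suggests that every layer should give up its followers at rate $1/18$ to the layers rooted at them. That rate nearly works, but not for a pair of weight $2/5$. Such a pair may save only $1/4$ in the race, receive $(3/5)/18$, and give up $(2/5)/18$. The total is $0.261$, which is below the target $4/15$. We make up the difference in two ways. The pair gives up its follower preferentially when the follower is alone, and it collects a surcharge from layers that can afford one.

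### 4.2 General Setting

We run the race, place each item in the layer that rings first for it, and then proceed as follows. All coins are independent.

STEP 1 (Rates). A layer $A$ is *active* if $2\le|A|\le6$. Its root is *stranded* if the root goes to $A$ in the race and no follower does. Let $L_A$ be the probability of this event. By Lemma 1(d),
$$L_A\le x_A\frac{1-s_A}{2-s_A},\qquad\text{with equality for pairs.}\tag{2}$$
Put $K_A=\frac34L_A$ for pairs and $K_A=L_A$ for other active layers. Define
$$\ell(x)=\min\Big\{\frac1{18},\frac{3+7x}{90}\Big\},\qquad \alpha_A=\min\{\ell(x_A),K_A\}.$$
For inactive layers put $\alpha_A=0$.

A pair is *strained* if $2/7<x_A\le s_A<1/2$. A strained pair has $K_A\ge1/14$, and so $\alpha_A=1/18$.

For a layer $D$ with at least two followers, let $w_D\ge s_D$ be the largest total weight of the layers containing two given followers of $D$. The *surcharge* of $D$ is
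$$\varepsilon_D=\begin{cases}\min\{1/90,\ (2s_D-1)^+/9\}&|D|=2,\\ \min\{1/90,\ w_D/24\}&|D|\in\{4,5\},\\ 1/90&\text{otherwise.}\end{cases}$$

The *donors* of $A$ are the layers that contain its root but not all of $A$. They have total weight $1-s_A$, and the root of $A$ is a follower in each. For a donor $D$, put $\alpha_{AD}=\alpha_A+\varepsilon_D$ if $A$ is strained, and $\alpha_{AD}=\alpha_A$ otherwise. For active $A$ we always have $\alpha_{AD}\le K_A$. Steps 2 and 3 together will move the root of $A$ from $D$ to $A$ with probability exactly $\alpha_{AD}x_D$.

STEP 2 (Free moves). Let $B=\{g,c\}$ be strained, with root $g$. Suppose that $c$ is the root of a layer $A$ with $\alpha_A\ge1/60$ and $g\notin A$.

Choose the follower $v$ of $A$ that minimizes the weight $p$ of the layer $\{g,v\}$, where an absent layer has weight zero. Put $\hat p=p$ if $A$ is a pair, and $\hat p=0$ otherwise. If $p>0$, the root of $\{g,v\}$ is $v$, because $g$ is the root of $B$.

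Call a donor of $B$ a *twin* if it contains $v$, and *private* otherwise. Let $z$ and $\pi$ be the total weights of the twins and of the private donors, so that $z+\pi=1-s_B$. Let $G_B$ be the event that all of the following hold:

- among the layers meeting $\{g,c,v\}$, a private donor rings first;
- among the layers meeting $\{c,v\}$, the layer $B$ rings first;
- either $v\to A$, or $\hat p>0$ and $v\to\{g,v\}$.

On $G_B$, item $c$ is alone in $B$ after the race. With $\rho=\rho(c,v)\le2-x_A$, memorylessness gives
$$P(G_B)=\frac{\pi}{\rho+\pi}\cdot\frac{x_B}{\rho}\cdot(x_A+\hat p).\tag{3}$$
Define
$$\eta(t)=\frac{(t+\hat p)\pi}{(2-t)(2-t+\pi)},\qquad \mu_B=x_B\min\Big\{\frac1{60},\ \eta\big(\min\{x_A,2/7\}\big)\Big\}.$$
Then $\mu_B\le P(G_B)$. Use a coin to select a subevent $G_B^*\subseteq G_B$ of probability $\mu_B$. On $G_B^*$, move $c$ to $A$. If $v\to\{g,v\}$, move $v$ to $A$ as well; we call this a *double move*.

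For every layer $B$ not covered by this step, put $\mu_B=0$ and $G_B^*=\emptyset$.

STEP 3 (Drafts). For each active layer $A$ with root $c$, and each donor $D$ of $A$, fix a follower $v'$ of $A$ that is not in $D$. Use a coin to select a subevent of
$$\{c\to D,\ v'\to A\}\setminus(G_D^*\cup G_A^*)$$
of probability $\alpha_{AD}x_D-\mu_D$. On this subevent, move $c$ to $A$.

STEP 4 (Second ring). Release the root of an active layer $A$ if it is stranded and took no part in a double move. Let $L'_A$ be the probability of this event. A released root looks at the second ring among the layers that contain it. If that ring belongs to a donor $D$ with $|D|\ge7$, the root joins $D$ with probability $\alpha_{AD}/L'_A$. Afterwards, unassign every item that is alone in a pair.

STEP 5 (Completion). Let $h_{iA}$ be the probability that $i$ is now in $A$. Send each unassigned item $i$ to a layer $A\ni i$ with probability proportional to $x_A-h_{iA}$.

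**Lemma 2.** *These steps are well defined and take expected polynomial time. Moreover, $h_{iA}\le x_A$ for all $i\in A$, with equality if $|A|\ge7$.*

Lemma 2 implies that item $i$ ends in $A\ni i$ with probability exactly $x_A$.

**The Proof.** The saving of a layer is the positive part of its number of items minus one. Fix a layer $A$ with $m$ items.

No item is moved twice in Steps 2 and 3. Indeed, an item is moved either into the layer rooted at it, or out of that layer by a double move. In the second case the double move is unique, since the layer $\{g,v\}$ determines $B$ and then $A$.

Apply the moves into $A$ first. Each raises the saving of $A$ by one: it either adds the root to a follower, or puts two items into an empty pair. The expected saving is then
$$V_A=x_A(m-M_A)+\sum_{D}\alpha_{AD}x_D,\tag{4}$$
where the sum is over the donors of $A$.

Now apply the moves out of $A$. Removing a follower costs at most one. A double move removes a stranded root, which costs nothing. Steps 4 and 5 remove only items that are alone, so they never lower a saving. Hence the final expected saving is at least
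$$V_A-(m-1)\big(\tfrac1{18}+\varepsilon_A\big)x_A.\tag{5}$$

**Lemma 3.** *If $m\ge2$ and $A$ is not strained, then $V_A\ge(m-1)(\frac{13}{18}+\varepsilon_A)x_A$.*

For strained pairs we need a sharper account than (5).

**Lemma 4.** *The final expected saving of a strained pair $B$ is at least $\frac23x_B$.*

Thus every layer saves at least $\frac23(m-1)x_A$ in expectation. It receives $mx_A$ items in expectation, so it is used with probability at most $(m+2)x_A/3$. For $m\le6$ this bound equals $\varphi(m)x_A$.

Now let $m\ge7$. No move enters $A$, and by Lemma 2 Step 5 sends nothing to it. So an item can end in $A$ only if $A$ supplies its first or second ring. Let $\zeta$ be the time by which every item of $A$ has seen two rings. This is a stopping time, so the expected number of rings of $A$ up to time $\zeta$ is $x_A\mathbf E\zeta$. This number bounds the probability that $A$ is used.

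A union bound gives $P(\zeta>t)\le m(1+t)e^{-t}$. With $t_0=\ln m+\ln(2+\ln m)$, we get
$$\mathbf E\zeta\le t_0+m(2+t_0)e^{-t_0}\le t_0+2 .$$

Every layer is therefore used with probability at most $\varphi(|A|)x_A$. This bound is linear in $x$, so it survives averaging over the sampled vertex. Summing over the layers of facility $k$ and applying Jensen's inequality gives $P(N_k\ge1)\le\varphi(\beta_k)y_k$. This proves Theorem 1. ■

## 5 Applications

Given a feasible LP solution, we define the following heuristic.

> **Rooted Probabilistic Fulfillment Control (RPFC)**
>
> For each order $q$ from region $j$, sample the rounding of Theorem 1 for $(u^q_{kij})_{k,i}$, using fresh randomness. If an item is out of stock at its sampled facility, ship it from the back-up facility.

For a policy $\Pi$, let $C_\Pi(\theta)$ be its total cost. Let $Z_\Pi(\theta)$ be its total consolidation saving, that is, the sum of $b_{kj}(N_k-1)^+$ over all orders and facilities.

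**Theorem 2.** *Consider the model of Section 2.2.*

*(a) Run RPFC on an optimal LP solution with $y^q_{kj}=\max_iu^q_{kij}$, and suppose that its total fixed cost is positive. Then*
$$\limsup_{\theta\to\infty}\frac{\mathbf E\,C_{RPFC}(\theta)}{J^*(\theta)}\le\varphi(\bar\beta),\qquad\text{where }\ \bar\beta=\frac{\sum_{q,j,k}\lambda_j^qb_{kj}\sum_{i\in q}u^q_{kij}}{\sum_{q,j,k}\lambda_j^qb_{kj}\,y^q_{kj}} .$$

*(b) Run RPFC on an optimal solution of the LP with costs $c_{kij}+b_{kj}/3$ and $2b_{kj}/3$ in place of $c_{kij}$ and $b_{kj}$. Then every policy $\Pi$ satisfies*
$$\mathbf E\,C_{RPFC}(\theta)\le\mathbf E\,C_\Pi(\theta)+\tfrac13\,\mathbf E\,Z_\Pi(\theta)+O(\sqrt\theta),$$
*with a constant that depends on the instance but not on $\Pi$.*

Part (a) depends on the number of items per *package*, and this can be far below the number per order. Part (b) has no size parameter. Against any rival, RPFC asymptotically forgoes at most a third of that rival's consolidation saving.

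Table 1 compares the per-facility factors. Ours is the smallest up to four items. For five or more, the race alone has a smaller factor, but it cannot protect the small layers of the same order. The retailer is free to choose between the two for each order type.

| Items per package $m$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $\varphi(m)$ | 1.33 | 1.67 | 2.00 | 2.33 | 2.67 |
| $H_m$ | 1.50 | 1.83 | 2.08 | 2.28 | 2.45 |
| $1+\ln m$ | 1.69 | 2.10 | 2.39 | 2.61 | 2.79 |

Table 1: Probability of use, relative to the LP.

**Corollary 1.** *Given a fractional set cover $(\xi_k)$ by sets $U_k$, one can sample a cover that contains each $U_k$ with probability at most $\varphi(|U_k|)\xi_k$. In particular, weighted set cover has integrality gap at most $5/3$ for sets of size at most three, and at most $2$ for sets of size at most four.*

To see this, follow Ma's reduction. Choose $u_{ki}\le\xi_k$, vanishing unless $i\in U_k$, with $\sum_ku_{ki}=1$. Then $y_k\le\xi_k$ and $\beta_k\le|U_k|$, and Theorem 1 applies.

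## 6 Limits on the Guarantee

**The share two-thirds.** In the example of Section 1, each of the three facilities is promised a saving of $1/2$. Every assignment saves at most one package in total. Some facility therefore saves at most $1/3$ in expectation, and no share above $2/3$ can be guaranteed.

**The logarithm.** For every large $m$, there are $m$-uniform regular hypergraphs whose edge covering number is at least $\ln m-O(\ln\ln m)$ times its fractional relaxation (Moreira and Kohayakawa 2004). Take the vertices as items and the edges as facilities, and spread each item evenly over its edges. Then $\beta_k=m$ for all $k$, and $\sum_ky_k$ is the fractional covering number. Hence every rounding has a facility with
$$P(N_k\ge1)\ge(\ln m-O(\ln\ln m))\,y_k .$$

Both limits are relative to the LP. We do not claim that $\varphi(\beta)$ is optimal for every $\beta$.

## 7 Conclusion

A single rounding can give every facility two-thirds of its promised saving and a ratio of $(1+o(1))\ln\beta$, and neither constant can be improved. The exact set of factors that can be achieved simultaneously for layers of different sizes remains open. In particular, we do not know whether three-item layers can be brought from $5/3$ down to $3/2$ while pairs stay at $4/3$. We have not tested RPFC numerically.

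## APPENDIX A: Proofs

**Proof of Lemma 1.** (a) Let $T_A$ be the first ring of $A$. Let $Y$ be the time by which every item of $J$ has seen a ring of another layer, so $Y$ is independent of $T_A$. The event in question is $\{T_A<Y\}$, and $\max_{i\in J}\tau_i=\min\{T_A,Y\}$. Since $T_A$ is exponential, $P(T_A<Y)=x_A\mathbf E\min\{T_A,Y\}$.

(b) Let $\tau_i'$ be the first ring among the layers that contain $i$ but not all of $A$. It has rate $1-s$, and
$$M_J=\int_0^\infty e^{-st}P\big(\max_{i\in J}\tau_i'>t\big)\,dt.$$
The events $\{\tau'_i\le t\}$ are decreasing in the independent first ring times of the layers. Harris's inequality (1960) states that such events are positively correlated. With $Q=1-e^{-(1-s)t}$, it gives $P(\max_J\tau_i'\le t)\ge Q^l$. Expanding $1-Q^l=(1-Q)\sum_{j\le l}Q^{j-1}$ proves (b).

(c) For the two given items, the probability that both $\tau'_i\le t$ is
$$Q^2+e^{-2(1-s)t}\big(e^{(w-s)t}-1\big)\ \ge\ Q^2+(w-s)\,t\,e^{-2(1-s)t}.$$
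Apply Harris's inequality to the remaining items, and use $Q\ge(1-s)(1-e^{-t})$. The bound falls by at least
$$(w-s)(1-s)^{l-2}\int_0^\infty te^{-2t}(1-e^{-t})^{l-2}dt,$$
and the integral equals $I_l$.

(d) The first event says that $A$ rings first among the layers meeting $\{c,v\}$. The second says that $D$ does, and that $A$ then rings first among the layers containing $v$. ■

**Proof of Lemma 2.** *Drafts.* We have $\mu_D\le\alpha_{AD}x_D$, because $\mu_D>0$ requires $\alpha_A\ge1/60$. By Lemma 1(d), the event $\{c\to D,v'\to A\}$ has probability at least $x_Ax_D/(2-s_A)$. Removing $G_D^*$ costs at most $\mu_D$.

If $A$ is not strained, then $G_A^*$ is empty and $\alpha_{AD}\le L_A\le x_A/(2-s_A)$. So there is enough probability.

If $A$ is strained and $\mu_A>0$, apply the notation of Step 2 to $A$. The part of $G_A^*$ on which $c\to D$ has probability $\mu_Ax_D/\pi$ if $D$ is private, and zero otherwise. Since $\hat p<5/7$, this is at most $\frac{49}{144}x_Ax_D$. So for any strained $A$, the probability left before removing $G_D^*$ is at least
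$$x_Ax_D\Big(\frac7{12}-\frac{49}{144}\Big)\ge\frac5{72}x_D>\frac{x_D}{15}\ge\alpha_{AD}x_D .$$

*Second ring.* We need $L_A'\ge K_A$. This is clear unless the layer is a pair $D=\{g,v\}$ whose root can be taken by a double move. In the notation of Step 2, that move has probability
$$\frac{\mu_B\,p}{x_A+p}\le\frac{x_B\,p\,\pi}{\frac{12}7(\frac{12}7+\pi)}\le\frac14\cdot\frac{p\,\pi}{1+\pi}\le\frac{L_D}4 .$$
Here we used $x_B<1/2$, $\pi\le1-s_D$, and (2).

*Marginals.* Whether a root is released is determined by the coins and by the rings up to its own first ring. Its second ring therefore belongs to $D$ with conditional probability $x_D$. For a donor $D$ with $|D|\ge7$, Step 4 thus returns exactly the probability $\alpha_{AD}x_D$ that Steps 2 and 3 removed. The root of such a layer $D$ is never moved. This gives equality for large layers.

The root of an active layer $A$ is in $A$ with probability at most $x_A-L_A+(1-s_A)K_A\le x_A$. The follower of a pair stays only together with the root. In all remaining cases, an item is in $A$ only if it went there in the race.

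*Running time.* Each probability needed above concerns coins and the order of the first rings at a bounded number of items, together with the second ring just treated. It can be computed exactly by enumerating sequences of a bounded number of layers. The order of the rings can be simulated by drawing layers independently with probabilities proportional to $x_A$. ■

**Two functions.** The remaining proofs use
$$\sigma_m(s)=\sum_{j=2}^m(1-a_j(s)),\qquad \delta(s)=\frac{13}{18}-\frac1{2-s}-\frac{1-s}{18s}=\frac{(1-2s)(7s-2)}{18s(2-s)} .$$
By Lemma 1, $m-M_A\ge\sigma_m(s_A)$. For $0<s\le1$ we have
$$\delta(s)\le\frac{1-2s}9,\qquad\delta(s)\le\frac3{200},\qquad s\,\delta(s)\le\frac{1-s}{90}-\frac1{1350}.\tag{6}$$
After clearing denominators, these read
$$(1-2s)^2(2+s)\ge0,\qquad 1373s^2-1046s+200\ge0,\qquad 1065s^2-869s+178\ge0 .$$
Both quadratics have negative discriminant.

**Proof of Lemma 3.** Write $x=x_A$, $s=s_A$ and $\varepsilon=\varepsilon_A$. Note that $13/18+\varepsilon\le11/15$.

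If $m\ge7$, then $V_A/x\ge m-H_m\ge\frac{11}{15}(m-1)$. The last inequality holds at $m=7$, where $H_7<2.6$, and extends by induction. Now let $A$ be active.

*Case 1: $\alpha_A=\ell(x)$.* Then $V_A\ge x\sigma_m(s)+(1-s)\ell(x)$. The difference between this bound and the target is concave in $x$ and nonnegative at $x=0$. So it suffices to check the largest admissible $x$.

Suppose that $m\ge3$, and take $x=s$. Since $1-a_j\ge3/4>11/15$ for $j\ge4$, it suffices to show
$$\sigma_3(s)+\frac{(1-s)\ell(s)}{s}\ge\frac{22}{15}.$$
We have $\sigma_3(s)=\frac3{2-s}-\frac1{3-2s}\ge\frac87+\frac23s$. Indeed, this inequality is equivalent to $(1-s)(3-18s+28s^2)+4s^2\ge0$, and the quadratic factor has no real root. For the two branches of $\ell$, the AM–GM inequality gives the lower bounds
$$\frac87-\frac1{18}+2\sqrt{\frac1{27}}>1.472,\qquad\frac87+\frac2{45}+2\sqrt{\frac{53}{2700}}>1.467 .$$
Both exceed $22/15$.

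Suppose that $m=2$. We need
$$\frac x{2-s}+(1-s)\ell(x)-\Big(\frac{13}{18}+\varepsilon\Big)x\ge0 .$$
There are three ranges of $s$.

- If $s\ge1/2$, take $x=s$. The left side is $-s(\delta(s)+\varepsilon)$, which is nonnegative by (6).
- If $2/7\le s<1/2$, then $\varepsilon=0$, and $x\le2/7$ because $A$ is not strained. At $x=2/7$ the left side vanishes for $s=2/7$ and increases with $s$.
- If $s<2/7$, then $\varepsilon=0$. At $x=s$ the left side is $(2-7s)(3-7s-s^2)/(90(2-s))>0$.

*Case 2: $\alpha_A=K_A$.* For a pair,
$$\frac{V_A}{x}=\frac{1+\frac34(1-s)^2}{2-s}\ge\frac{11}{15},$$
because $45t^2-44t+16>0$ for $t=1-s$.

Let $3\le m\le6$, and let $F$ be the set of followers. By Lemma 1(a), $L_A=x(M_A-M_F)$. So (4) gives $V_A=x(m-W)$, where $W=sM_A+(1-s)M_F$. We must show
$$W\le1+(m-1)\big(\tfrac5{18}-\varepsilon\big).\tag{7}$$
Lemma 1(b) gives $W\le\sum_{j<m}a_j(s)+s\,a_m(s)$.

For $m=3$, (1) yields
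$$W\le\frac32+\frac{s(1-4s)}{6(2-s)}<\frac{23}{15},$$
which is (7). For $m\ge4$, (1) yields $W\le H_{m-1}-s/6$. This proves (7) for $m=6$, since $H_5<7/3$.

For $m\in\{4,5\}$, put $w=\min\{w_A,4/15\}$, so that $\varepsilon=w/24$. Applying Lemma 1(c) to $F$ gives
$$H_{m-1}-W\ \ge\ \Gamma_m:=\frac s6+(1-s)^{m-2}(w_A-s)I_{m-1}.$$
We claim that $\Gamma_4\ge w/8$ and $\Gamma_5\ge w/16$. If $s\ge1/5$, the term $s/6$ suffices for both. Otherwise $s\le w$, and $(1-s)^2\ge1-2s$ gives
$$72\Gamma_4-9w\ge w+2s-20s(w-s).$$
The right side is affine in $w$. It equals $3s$ at $w=s$, and it equals $20s^2-\frac{10}3s+\frac4{15}>0$ at $w=4/15$. So $\Gamma_4\ge w/8$. Also $(1-s)I_4\ge I_3/2$, so $\Gamma_5\ge w/16$.

For $m=4$, we obtain $W\le\frac{11}6-\frac w8$, which is (7). For $m=5$, we obtain $W\le\frac{25}{12}-\frac w{16}\le\frac{19}9-\frac w6$, using $w\le4/15$. This is (7) as well. ■

**Proof of Lemma 4.** Let $B=\{g,c\}$ have root $g$, and write $x=x_B$ and $s=s_B$. Let $e=\sum_D\varepsilon_Dx_D$, summed over the donors of $B$. Then
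$$V_B=\frac x{2-s}+\frac{1-s}{18}+e .$$
Write the expected loss from removals of $c$ as $(\frac1{18}-R)x$. Since $\varepsilon_B=0$, we have $R\ge0$. The claim is equivalent to
$$\frac ex+R+\frac{(1-s)(s-x)}{18xs}\ge\delta(s).\tag{8}$$

*When Step 2 does not apply.* If $c$ is not a root, or is the root of a layer $A$ with $\alpha_A<1/60$, then $R\ge\frac1{18}-\frac1{60}>\delta(s)$.

Otherwise $c$ is the root of a layer $A\supsetneq B$. Then $s-x\ge x_A$, so the third term in (8) is at least $x_A/9$. Also $R\ge\frac1{18}-\ell(x_A)\ge\frac7{90}(\frac27-x_A)$. These add up to at least $1/45>\delta(s)$.

From now on Step 2 applies to $B$, and we use its notation.

*The cost of a free move.* On $G_B^*$, removing $c$ costs $B$ nothing unless $g$ is moved into $B$. Drafts into $B$ avoid $G_B^*$ by construction. So $g$ can only arrive by a free move from a strained private donor $B'=\{g',g\}$ of $B$. Such a donor exists only if $\pi>2/7$.

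Condition on $G_B^*$ and $g\to B'$. The first ring of $B'$ is then exponential with rate $\rho(g,c,v)\ge2-s$. For $G_{B'}$ to occur, a private donor of $B'$ that misses $\{g,c,v\}$ must ring earlier. Let $\pi'$ be the total private weight for $B'$. The conditional probability of $G_{B'}$ is at most $\pi'/(2-s+\pi')$.

By (3), applied to $B'$,
$$P(G_{B'})\ge\frac{\pi'}{2-s+\pi'}\cdot\frac{x_{B'}\,x}{2-s}.$$
The coin for $B'$ succeeds with probability $\mu_{B'}/P(G_{B'})$, and $\mu_{B'}\le x_{B'}/60$. Hence $G_{B'}^*$ has conditional probability at most $(2-s)/(60x)\le1/10$. It follows that
$$R\ge\frac1{18}-\ell(x_A)+\gamma\,\frac{\mu_B}x,$$
where $\gamma=1$ if $\pi\le2/7$, and $\gamma=9/10$ otherwise.

Put $t=(2/7-x_A)^+$, so that $\frac1{18}-\ell(x_A)=\frac{7t}{90}$. The function $\eta$ is convex, and $\eta'(2/7)\le\frac{14}3\eta(2/7)$. Therefore
$$\frac{\mu_B}{x}\ge\min\Big\{\frac1{60},\eta(2/7)\Big\}-\frac{7t}{90},\qquad\text{and so}\qquad R\ge\gamma\min\Big\{\frac1{60},\eta(2/7)\Big\}.$$
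If $\eta(2/7)\ge1/60$, then $R\ge3/200\ge\delta(s)$, and (8) holds. This covers every $\pi\ge1/5$.

In the remaining case, $\pi<1/5$ and $\gamma=1$, and we have
$$z>\frac3{10},\qquad R\ge\frac3{10}\Big(\frac27+\hat p\Big)\pi,\qquad sR\ge\frac{6\pi}{245}\ge\frac\pi{45}.\tag{9}$$
Since $x\le s$, it suffices to prove $e+sR\ge s\,\delta(s)$.

*The surcharges.* Every twin contains $g$ as a follower. If $v$ is also a follower of a twin $D$, then $w_D\ge z>4/15$, and so $\varepsilon_D=1/90$. Thus at most one twin, the layer rooted at $v$, has a smaller surcharge. We distinguish three cases.

*(i) $p=0$.* An exceptional twin $D$ must have four or five items, and $w_D\ge x_D$. Its shortfall is at most $x_D(\frac1{90}-\frac{x_D}{24})\le\frac1{1350}$. By (9) and (6),
$$e+sR\ge\frac{z+\pi}{90}-\frac1{1350}\ge s\,\delta(s).$$

*(ii) $p>0$ and $|A|\ge3$.* The exceptional twin is $\{g,v\}$, so $e\ge(z-p)/90$. Take another follower $v'$ of $A$. By the choice of $v$, the layer $\{g,v'\}$ has weight at least $p$, and it is private. Hence $\pi\ge p$. By (9), $sR\ge(\pi+p)/90$, and so $e+sR\ge(1-s)/90\ge s\,\delta(s)$.

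*(iii) $p>0$ and $|A|=2$.* Now $\hat p=p$. The layers containing $\{g,v\}$ have total weight at least $z$. So this pair has surcharge at least $\varepsilon'=\min\{1/90,(2z-1)^+/9\}$, and
$$e+sR\ge\Phi(p):=\frac{z-p}{90}+p\,\varepsilon'+\frac3{10}\,s\Big(\frac27+p\Big)\pi .$$
For fixed $z$ and $\pi$, the function $\Phi$ is affine on $[0,z]$, so we check its endpoints.

First, $\Phi(0)\ge(1-s)/90\ge s\,\delta(s)$. If $\varepsilon'=1/90$, then $\Phi(z)\ge\Phi(0)$ and we are done.

Otherwise, by (6), it suffices to show $\Phi(z)\ge s(1-2s)/9$. Note that $\frac3{10}(\frac27+\frac12)>\frac29$. If $z\ge1/2$, then $z>s$ and
$$\Phi(z)\ge\frac{s(2z-1)}9+\frac{2s\pi}9=\frac{s(1-2s)}9 .$$
If $z<1/2$, observe that $(\frac27+z)\pi=(\frac27+z)(1-s-z)$ decreases in $z$ for $z\ge3/10$. Comparing with $z=1/2$ gives $\Phi(z)\ge\frac29s(\frac12-s)=s(1-2s)/9$. ■

**Proof of Theorem 2.** The number of requests that RPFC makes for item $i$ at facility $k$ is binomial. Its mean is at most $\theta S_{ki}$ and its variance is at most $\theta T$. The expected number of redirected items is therefore $O(\sqrt\theta)$, and each adds a bounded cost.

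By Theorem 1, the expected cost without redirection is at most
$$\theta T\sum_{q,j,k}\lambda_j^q\Big[\sum_{i\in q}c_{kij}u^q_{kij}+b_{kj}\,y^q_{kj}\,\varphi(\beta^q_{kj})\Big],$$
where $y^q_{kj}=\max_iu^q_{kij}$ and $\beta^q_{kj}=\sum_iu^q_{kij}/y^q_{kj}$.

For (a), Jensen's inequality and $\varphi\ge1$ bound this expression by $\varphi(\bar\beta)\,\theta J_{LP}\le\varphi(\bar\beta)J^*(\theta)$.

For (b), use $\varphi(\beta)\le(\beta+2)/3$. The expression is then at most $\theta$ times the optimum of the modified LP. For every integer $N\ge0$,
$$\mathbf 1\{N\ge1\}+\tfrac13(N-1)^+=\tfrac13N+\tfrac23\mathbf 1\{N\ge1\}.$$
So $C_\Pi+Z_\Pi/3$ is exactly the cost of $\Pi$ under the modified costs. Its expectation is at least $\theta$ times the optimum of the modified LP. ■
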